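# Cluster-Robust Degrees of Freedom for Linear Regression Models with Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered $t$-ratios are routinely compared with Student critical values whose degrees of freedom are set by convention or by approximation. This paper determines how many degrees of freedom a linear regression has when the errors have unrestricted covariance within clusters. In every design the answer is $\nu-1$, where $\nu$ is the smallest number of clusters whose deletion leaves the coefficient of interest unidentified. For each $k<\nu$ we construct a jackknife statistic for which the Student critical value with $k$ degrees of freedom is valid at all levels up to 5 per cent. Under normal errors this holds in finite samples, with no condition on the number of controls, on leverage, or on the number, size and overlap of the clusters. Without normality, the excess size is bounded in terms of a Lyapunov ratio. A matching lower bound shows that no procedure has more than $\nu-1$ degrees of freedom. A generic regression with $G$ clusters of size $T$ and $K$ controls therefore has exactly $G-1-\lfloor K/T\rfloor$ degrees of freedom.

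## 1 Introduction

Researchers who cluster their standard errors usually compare the resulting $t$-ratio with a normal or Student critical value. This can fail in two ways: the standard error can be biased, and it can be too noisy for the critical value in use. Both problems worsen with the number of controls $K$ in the model

$$
y=x\beta+W\gamma+u, \tag{1}
$$

where $y,x\in\mathbb R^n$, $W$ is $n\times K$, and the errors are dependent within $G$ clusters.

D'Adamo (2018), building on Cattaneo, Jansson and Newey (2018), addresses the first problem with a variance estimator that remains consistent when $K$ is proportional to $n$. His clusters have bounded size, so the second problem vanishes in the limit. In his simulations with 35 clusters and $K/n\approx0.4$, however, the nominal 5 per cent test still rejects up to 10.2 per cent of the time. Methods designed for few clusters help little here, because they either hold $K$ fixed or estimate the model separately in each cluster.

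This paper finds the degrees of freedom available in (1), for every design. Let $\nu$ be the smallest number of clusters whose deletion leaves $\beta$ unidentified, and fix $k<\nu$. Delete $k-1$ clusters in every possible way, compute the jackknife $t$-ratio on each remaining sample, and keep the smallest absolute value. (A small modification is needed when $k=2$.) We prove four results.

1. Under normal errors, the tail of this statistic is bounded by that of Student's distribution with $k$ degrees of freedom, for all within-cluster covariances.
2. No procedure of any kind has more than $\nu-1$ degrees of freedom.
3. Without normality, coverage falls short by at most a Lyapunov term, whether clusters are few or many.
4. In regular designs with $K/n\to\rho<1$, the interval has length of order $n^{-1/2}$ even when $G$ is fixed. When $G\to\infty$ and the errors are homoskedastic, it is asymptotically at most $(1-\rho)^{-1/2}$ times as long as the interval that uses the true variance.

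The closest earlier result is due to Hansen (2025), who bounds the coverage of the jackknife interval by the Cauchy distribution in every design. That is our case $k=1$, with a 5 per cent critical value of 12.71. We show that with many controls and large clusters the ordinary jackknife can do little better. Deleting further clusters lowers the critical value to 3.18 at $k=3$, to 2.57 at $k=5$, and to 1.96 in the limit.

Ibragimov and Müller (2010, 2016), following Bakirov and Székely (2006), obtain Student bounds when each cluster supplies its own estimate. Other few-cluster methods require the same or impose homogeneity across clusters (Donald and Lang, 2007; Bester, Conley and Hansen, 2011; Canay, Romano and Shaikh, 2017). The degrees of freedom of Bell and McCaffrey (2002) are approximations under a working covariance. Pötscher and Preinerstorfer (2025) give conditions under which heteroskedasticity-robust statistics admit a valid critical value, to be found numerically. Finite-sample tests with many covariates are available under exchangeable errors (Guan, 2024) and, under symmetry, in suitable fixed-effects designs (Halkiewicz, 2026).

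We also add to the literature on inference with many controls, which includes Kline, Saggio and Sølvsten (2020), Kolesár, Min, Wang and Zhang (2026), Chen (2026) and Jing and Mikusheva (2026). Those papers justify normal critical values as the number of clusters grows. Our guarantee holds for any number of clusters, at the price of some conservativeness.

Section 2 defines $\nu$ and computes it in three examples. Section 3 states the assumptions and Section 4 the results. Section 5 gives an illustration and Section 6 concludes. All proofs are in the Appendix.

## 2 Framework and Motivation

We condition on $(x,W)$ unless stated otherwise. The clusters $\mathcal T_1,\dots,\mathcal T_G$ are subsets that cover $\{1,\dots,n\}$, and they may overlap. For $D\subset\{1,\dots,G\}$, write $\mathcal T_D=\bigcup_{g\in D}\mathcal T_g$ and $D+g=D\cup\{g\}$. Let $M_D$ be the orthogonal projection onto

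$$
\{v\in\mathbb R^n:\ W'v=0,\ \ v_i=0\text{ for all }i\in\mathcal T_D\},
$$

and put $J_D=x'M_Dx$. After the clusters in $D$ are deleted, $\beta$ is identified if and only if $J_D>0$. The OLS estimator on the remaining sample is then

$$
\hat\beta_D=a_D'y=\beta+a_D'u,\qquad a_D=M_Dx/J_D .
$$

The vector $\gamma$ need not be identified, so cluster fixed effects are allowed. We assume $J_\emptyset>0$ and define

$$
\nu=\min\{|D|:\ J_D=0\}.
$$

Equivalently, $\nu$ is the smallest number of clusters that can contain the support of a vector $x-W\pi$. For singleton clusters this count is familiar from the theory of breakdown points (Müller, 1995) and from error correction (Candès and Tao, 2005).

**Example 1. Linear regression with many controls.** Suppose that the regressors, apart from a possible intercept, have a joint density. Almost surely, $J_D>0$ if and only if more than $K$ observations remain. With disjoint clusters of common size $T$,

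$$
\nu-1=G-1-\lfloor K/T\rfloor. \tag{2}
$$

For $T=1$ this is the classical $n-K-1$. For $K<T$ it is the $G-1$ of Ibragimov and Müller (2010). In general, every $T$ controls cost one degree of freedom.

**Example 2. Cluster-level treatment.** With an intercept, $G_1$ treated clusters and $G_0$ untreated clusters, $\nu-1=\min(G_0,G_1)-1$, as in Ibragimov and Müller (2016). A single treated cluster leaves no degrees of freedom.

**Example 3. Two-way fixed effects.** Let each worker be a cluster observed at two firms, and regress the outcome on worker and firm effects. Let $\beta$ be the difference between two firm effects, and view workers as edges between firms. Then $\nu$ is the size of the smallest edge cut separating the two firms. By Menger's theorem, it equals the largest number of edge-disjoint paths joining them.

For $|D|\le\nu-2$, the jackknife standard error of $\hat\beta_D$ is defined by

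$$
\hat s_D^2=\sum_{g\notin D}(\hat\beta_D-\hat\beta_{D+g})^2=\sum_{g\notin D}(d_{D,g}'u)^2,\qquad d_{D,g}=a_D-a_{D+g}.
$$

Let $t_k$ denote a Student variable with $k$ degrees of freedom, and define $c_{k,\alpha}$ by $\mathbb P[|t_k|>c_{k,\alpha}]=\alpha$. One might hope that the ordinary jackknife has Cauchy tails only in very unbalanced designs. With many controls and large clusters, this happens in almost every design.

**Proposition 1.** *Suppose there are $G\ge3$ disjoint clusters of size $T\ge G$, and that $G-1\le K\le n-T-G-3$. For Lebesgue-almost every $(x,W)$ there are mean-zero normal errors, independent across clusters, under which $(\hat\beta_\emptyset-\beta)/\hat s_\emptyset$ is distributed as $t_1/\sqrt2$.*

In these designs the critical value 1.96 has size at least 22 per cent. No critical value below 8.98 is valid at the 5 per cent level, however large $G$ is.

## 3 Assumptions

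**Assumption 1.** *$u=\zeta_1+\dots+\zeta_G$, where the $\zeta_g$ are independent mean-zero vectors with finite covariance matrices $\Omega_g$, and $\zeta_g$ vanishes outside $\mathcal T_g$.*

**Assumption 2.** *Each $\zeta_g$ is normal.*

**Assumption 3.** *Each $\zeta_g$ is a finite sum of independent mean-zero shocks that vanish outside $\mathcal T_g$ and have finite third moments. The shocks of all clusters together are denoted $\varepsilon_1,\dots,\varepsilon_m$.*

We call a matrix $\Omega=\sum_g\Omega_g$ of this form *admissible*. For disjoint clusters, every positive semidefinite block-diagonal matrix is admissible. Overlapping clusters cover two-way clustering, with an arbitrary error vector for each row and each column of an array. They also cover moving averages in time or space with arbitrary varying coefficients.

Assumptions 2 and 3 are alternatives. The first yields finite-sample results, and the second is used to bound the cost of non-normality. None of the three assumptions restricts the regressors.

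## 4 Main Results

### 4.1 A Student bound for every design

Fix $1\le k<\nu$, and let $\mathcal D$ be the collection of sets of $k-1$ clusters. Put $\tilde s_D=\hat s_D$, except that for $k=2$ we put $\tilde s_D=\max_{D'\in\mathcal D}\hat s_{D'}$. With the convention $0/0=0$, define

$$
\tau_k(b)=\min_{D\in\mathcal D}\frac{|\hat\beta_D-b|}{\tilde s_D},\qquad
I_{k,\alpha}=\Big[\min_{D\in\mathcal D}(\hat\beta_D-c_{k,\alpha}\tilde s_D),\ \max_{D\in\mathcal D}(\hat\beta_D+c_{k,\alpha}\tilde s_D)\Big].
$$

Let $\underline t_k=\sqrt k$ for $k\le2$, and $\underline t_k=\sqrt{3k/(k-2)}$ for $k\ge3$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $1\le k<\nu$ and $t\ge\underline t_k$,*

$$
\mathbb P[\tau_k(\beta)>t]\le\mathbb P[|t_k|>t].
$$

*In particular, $\mathbb P[\beta\in I_{k,\alpha}]\ge1-\alpha$ for every $\alpha\le0.05$.*

Each $\hat s_D^2$ is conservative on average, but any one of them may behave like a chi-square with a single degree of freedom. The key step, Lemma 1, shows that they cannot all degenerate in the same few directions. For every $\Omega$, some weighted average of the standardized $\hat s_D^2$ dominates a quadratic form with mean one and no eigenvalue above $1/k$. The weights depend on the unknown $\Omega$, and taking the minimum over $D$ removes the need to know them.

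**Remark 1.** The proof uses only that $\hat\beta_D$ is linear, is unbiased and ignores the clusters in $D$. It therefore also covers weighted least squares and GLS under a fixed working covariance. Errors that satisfy Assumptions 1 and 2 conditionally, for instance given random cluster scales, are covered by conditioning.

### 4.2 No procedure has more degrees of freedom

Let $\Delta>0$ be the smallest norm of a vector $x-W\pi$ supported on $\nu$ clusters. Call a confidence set *valid at level $\alpha$* if its coverage is at least $1-\alpha$ for all $(\beta,\gamma)$ and all errors satisfying Assumptions 1 and 2.

**Theorem 2.** *Let $\mathcal C$ be valid at level $\alpha\le0.05$. Let $u\sim\mathcal N(0,\Omega)$, where $\Omega-\sigma^2I$ is admissible for some $\sigma>0$. If $\nu\ge2$, then*

$$
\sup_{\beta,\gamma}\mathbb E[\operatorname{diam}\mathcal C]\ \ge\ \frac{\sigma}{80\,\Delta}\,c_{\nu-1,\,4\alpha}.
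$$

*If $\nu=1$, the supremum is infinite.*

For disjoint clusters this applies at every positive definite admissible $\Omega$. The cost of robustness is therefore paid even when the errors happen to be independent and homoskedastic. Since $c_{k,\alpha}$ is of exact order $\alpha^{-1/k}$ as $\alpha\to0$, the two theorems match in the following sense.

**Corollary 1.** *Fix a design with $\nu\ge2$ and a matrix $\Omega$ as in Theorem 2.*

*(i) As $\alpha\to0$, the infimum of $\sup_{\beta,\gamma}\mathbb E[\operatorname{diam}\mathcal C]$ over valid confidence sets is of exact order $\alpha^{-1/(\nu-1)}$. The interval $I_{\nu-1,\alpha}$ attains this order.*

*(ii) Let $\check\beta$ and $\check s\ge0$ be any statistics with $\sup_{\beta,\gamma}\mathbb E[\check s]<\infty$ at this $\Omega$. If $\check\beta\pm c_{k,\alpha}\check s$ is valid for all sufficiently small $\alpha$, then $k\le\nu-1$.*

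### 4.3 Non-normal errors

Let $\sigma_D^2=a_D'\Omega a_D$. If $\sigma_D=0$ for some $D\in\mathcal D$, then $I_{k,\alpha}$ covers $\beta$ with probability one. Otherwise define

$$
\|v\|_D^2=\frac{(a_D'v)^2+\sum_{g\notin D}(d_{D,g}'v)^2}{\sigma_D^2},\qquad
\eta=\max_{D\in\mathcal D}\sum_{i=1}^m\mathbb E\|\varepsilon_i\|_D^3 .
$$

**Theorem 3.** *There is a universal constant $C$ such that, under Assumptions 1 and 3, for every $1\le k<\nu$ and $\alpha\le0.05$,*

$$
\mathbb P[\beta\in I_{k,\alpha}]\ge1-\alpha-C\eta^{1/7}.
$$

The constant does not depend on $n$, $K$, $G$ or $k$. For $\eta$ to be small, individual shocks must be negligible, but clusters need not be. The same bound thus covers many small clusters with arbitrary internal dependence, and a few large clusters each driven by many shocks.

### 4.4 Length with many controls

To describe length, we let $n\to\infty$ in a regular design. The next assumption is not needed for Theorems 1–3.

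**Assumption 4.** *The clusters are disjoint and of size $T=n/G$. The matrix $W$ has rank $K$, with $K/n\to\rho<1$, and $x\mid W\sim\mathcal N(W\pi_0,I)$. The covariance $\Omega$ may depend on $(x,W)$ and satisfies $\Omega\preceq\bar\sigma^2I$ for a constant $\bar\sigma$.*

Let $L_{k,\alpha}$ be the expected length of $I_{k,\alpha}$ given $(x,W)$, under normal errors.

**Theorem 4.** *Let Assumptions 1 and 4 hold.*

*(i) If $G$ and $k$ are fixed and $1\le k<G(1-\rho)$, then*

$$
\sup_{\alpha\le0.05}L_{k,\alpha}/c_{k,\alpha}=O_p(n^{-1/2}).
$$

*Suppose also that $(x,W)$ has independent standard normal entries, that $\rho<1-1/G$, and that $\rho G$ is not a positive integer. Then this bound applies to $k=\nu-1$, and $\Delta=O_p(\sqrt n)$. The lower bound of Theorem 2 then has the same order in both $n$ and $\alpha$.*

*(ii) Let $k\to\infty$ and $k^3(\log G)^2/G\to0$. Suppose that for all $|D|<k$, the nonzero eigenvalues of the diagonal cluster blocks of $M_D$ are at least a constant $\lambda>0$. Then for fixed $\alpha$,*

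$$
L_{k,\alpha}\le\frac{1+o_p(1)}{\sqrt{1-\rho}}\cdot\frac{2\bar\sigma\,\Phi^{-1}(1-\alpha/2)}{\sqrt{J_\emptyset}} .
$$

*(iii) In either setting, let $u=\Lambda\epsilon$, where the $\epsilon_i$ are independent and standardized with bounded third absolute moments. Suppose that $\Lambda$ is block diagonal with bounded absolute column sums, and that $\Omega\succeq\underline\sigma^2I$ for a constant $\underline\sigma>0$. Then $\eta=o_p(1)$.*

The first claim in (i) allows arbitrary controls. The eigenvalue condition in (ii) holds, for instance, if deleting any $k$ clusters leaves a Gram matrix of controls that is at least $\lambda W'W$. When $\Omega=\bar\sigma^2I$, the second fraction in (ii) is the length of the OLS interval with known variance. In that case finite-sample validity has no first-order cost if $K/n\to0$.

## 5 Illustration

Consider the design with continuous controls in D'Adamo (2018), with $n=700$ and $G=35$. To apply the test of Ibragimov and Müller (2010), clusters must be merged until each group has more than $K$ observations. The table compares the resulting degrees of freedom with (2).

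| Number of controls $K$ | 1 | 71 | 141 | 211 | 281 |
|---|---|---|---|---|---|
| Cauchy bound for the jackknife | 1 | 1 | 1 | 1 | 1 |
| Merged clusters | 34 | 7 | 3 | 2 | 1 |
| $\nu-1$ | 34 | 31 | 27 | 24 | 20 |

The largest $k$ is best as $\alpha\to0$. At the 5 per cent level, most of the fall in the critical value occurs by $k=5$, while deleting more clusters spreads out the estimates $\hat\beta_D$. Any rule that chooses $k$ from $(x,W)$ alone preserves validity, such as minimizing expected length under a working covariance. The interval requires $\binom G{k-1}+\binom Gk$ regressions, which is 7,140 for $G=35$ and $k=3$.

## 6 Conclusion

A linear regression with unrestricted within-cluster covariances has exactly $\nu-1$ degrees of freedom for inference on $\beta$. An explicit jackknife interval attains every number up to $\nu-1$ with ordinary Student critical values, and no procedure attains more.

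The number of degrees of freedom is sharp, but we do not claim that the interval is shortest at a given level. With many small clusters and $K/n\to\rho>0$, intervals based on consistent variance estimators can be asymptotically shorter. It would be useful to find the best constant at a fixed level, and to avoid enumerating all deletions when $k$ is large.

# Appendix

Section A states four lemmas, Section B derives the main results from them, and Section C proves the lemmas. The variables $Z,Z_0,Z_1,\dots$ are independent standard normals.

## A Technical Lemmas

Let $\mathbb R^N$ be split into $G$ nonempty blocks of coordinates, let $1\le k<G$, and put

$$
\mathcal F_k=\{F=F':\ 0\preceq F\preceq I/k,\ \operatorname{tr}F=1\}.
$$

**Lemma 1.** *For each $D$ with $|D|\in\{k-1,k\}$, let $f_D\in\mathbb R^N$ vanish on the blocks in $D$, with $f_D\ne0$ for $D\in\mathcal D$. For $D\in\mathcal D$, put*

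$$
Q_D=\sum_{g\notin D}(f_D-f_{D+g})(f_D-f_{D+g})'.
$$

*Then there are probability weights $(w_D)_{D\in\mathcal D}$ and a matrix $F\in\mathcal F_k$ such that $\sum_Dw_DQ_D/\|f_D\|^2\succeq F$.*

The next two lemmas turn this matrix inequality into a tail bound. In both, $\xi\sim\mathcal N(0,I_N)$, $F\in\mathcal F_k$, and $P\succeq0$ has trace one.

**Lemma 2.** *If $P$ has rank one and $t\ge\sqrt k$, then $\mathbb P[\xi'P\xi>t^2\xi'F\xi]\le\mathbb P[|t_k|>t]$.*

**Lemma 3.** *If $k\ge3$ and $t\ge\sqrt{3k/(k-2)}$, the same inequality holds for $P$ of any rank.*

For the last lemma, define

$$
h=\max_{|D|<k,\ g\notin D}\|d_{D,g}\|^2,\qquad
V=\max_{D\in\mathcal D}\sum_{g\notin D}\|d_{D,g}\|^2,\qquad
\ell=\max_{D\in\mathcal D}\Big\|\sum_{g\notin D}d_{D,g}d_{D,g}'\Big\|_{\mathrm{op}}.
$$

**Lemma 4.** *Under Assumptions 1 and 2, if $k<\nu$ and $\Omega\preceq\bar\sigma^2I$, then*

$$
L_{k,\alpha}\le2\bar\sigma\Big\{c_{k,\alpha}\sqrt V+\big(\sqrt{kh}+c_{k,\alpha}\sqrt\ell\big)\sqrt{2k\log G}\Big\}.
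$$

We use two identities throughout. First, $M_DM_{D'}=M_{D'}$ for $D\subset D'$, so that

$$
\|a_{D'}-a_D\|^2=1/J_{D'}-1/J_D. \tag{3}
$$

Second, Craig's (1991) formula $\mathbb P[Z^2>r]=\frac2\pi\int_0^{\pi/2}e^{-r/(2\sin^2\phi)}d\phi$ gives, for $\mu_j\ge0$,

$$
\mathbb P\Big[Z_0^2>\sum_{j\ge1}\mu_jZ_j^2\Big]=\frac2\pi\int_0^{\pi/2}\prod_j\Big(1+\frac{\mu_j}{\sin^2\phi}\Big)^{-1/2}d\phi. \tag{4}
$$

In particular, $\mathbb P[|t_k|>t]$ decreases in $k$ and is at most $(1+t^2/k)^{-k/2}$.

## B Proofs of Main Results

### B.1 Proof of Theorem 1

If $\sigma_D=0$ for some $D\in\mathcal D$, then $\tau_k(\beta)=0$ almost surely. Assume from now on that all these $\sigma_D$ are positive.

Write $\zeta_g=\Omega_g^{1/2}\xi_g$, where $\xi=(\xi_1,\dots,\xi_G)$ is standard normal in $\mathbb R^{nG}$, and put

$$
f_D=(\Omega_1^{1/2}a_D,\dots,\Omega_G^{1/2}a_D).
$$

Since $a_D$ vanishes on $\mathcal T_D$, the vector $f_D$ vanishes on the blocks in $D$. Moreover $\hat\beta_D-\beta=f_D'\xi$, $\|f_D\|=\sigma_D$ and $\hat s_D^2=\xi'Q_D\xi$.

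Take $w$ and $F$ from Lemma 1. For $k\ge3$, let $p=w$. For $k\le2$, let $p$ be the point mass at a set $D_*\in\mathcal D$ that minimizes $\sigma_D$. Define two seminorms on $\mathbb R^n$ by

$$
A_1(v)^2=\sum_Dp_D\frac{(a_D'v)^2}{\sigma_D^2},\qquad
A_2(v)^2=\sum_Dw_D\frac{\sum_{g\notin D}(d_{D,g}'v)^2}{\sigma_D^2}.
$$

For every value of $u$ and every $t>0$,

$$
\tau_k(\beta)>t\quad\Longrightarrow\quad A_1(u)>tA_2(u). \tag{5}
$$

For $k\ge3$, this follows by averaging the inequalities $(a_D'u)^2/\sigma_D^2>t^2\hat s_D^2/\sigma_D^2$ with weights $w_D$. For $k\le2$, it follows from $A_1(u)^2>t^2\max_D\hat s_D^2/\sigma_{D_*}^2\ge t^2A_2(u)^2$.

Now $A_2(u)^2\ge\xi'F\xi$. Also $A_1(u)^2=\xi'P\xi$, where $P=\sum_Dp_Df_Df_D'/\sigma_D^2$ has trace one, and has rank one when $k\le2$. Lemmas 2 and 3 give

$$
\mathbb P[A_1(u)>tA_2(u)]\le\mathbb P[|t_k|>t]\qquad\text{for }t\ge\underline t_k. \tag{6}
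$$

Together with (5), this proves the first claim.

If $\beta\notin I_{k,\alpha}$, then $\tau_k(\beta)>c_{k,\alpha}$. It remains to compare $c_{k,0.05}$ with $\underline t_k$. The rounded values are:

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $c_{k,0.05}^2$ | 161.4 | 18.51 | 10.13 | 7.71 | 6.61 | 5.99 | 5.59 | 5.32 | 5.12 | $>3.84$ |
| $\underline t_k^2$ | 1 | 2 | 9 | 6 | 5 | 4.5 | 4.2 | 4 | 3.86 | $\le3.75$ |

Hence

$$
0.99\,c_{k,\alpha}\ge\underline t_k\qquad\text{for all }k\ge1\text{ and }\alpha\le0.05, \tag{7}
$$

which completes the proof. ∎

### B.2 Proof of Theorem 2

*Reduction to a location-scale problem.* Take a set $S$ of $\nu$ clusters and a vector $\tilde x=x-W\pi$ supported on $\mathcal T_S$, with $\|\tilde x\|=\Delta$. Write $\tilde x=\sum_{g\in S}z_g$, where the $z_g$ have disjoint supports and $z_g$ vanishes outside $\mathcal T_g$. Each $z_g$ is nonzero, by the minimality of $\nu$.

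Let $U$ be the matrix with orthonormal columns $z_g/\|z_g\|$, and let $e=U'\tilde x/\Delta$, a unit vector. For $s\ge1$, the covariance $\Omega+\sigma^2(s^2-1)UU'$ is admissible. Under this covariance, with $\gamma=-\beta\pi$ and $\theta=\beta\Delta/\sigma$, we can write

$$
y=\sigma UY+\omega,\qquad Y\sim\mathcal N(\theta e,s^2I_\nu),\qquad\omega\sim\mathcal N(0,\Omega-\sigma^2UU'),
$$

with $Y$ and $\omega$ independent.

*The case $\nu\ge2$.* Put $k=\nu-1$, $s=(4\alpha)^{-1/k}$ and $r^2=k(s^2-1)$. Let $\mathbb P_0$ be the model with $\theta=0$ and scale $s$. Let $\mathbb P_1$ be the model with scale one and $\theta$ drawn from $\mathcal N(0,r^2)$.

Under $\mathbb P_1$, write $e'Y=\sqrt{1+r^2}\,Z$ and $\|Y-ee'Y\|^2=X$, where $X\sim\chi_k^2$ is independent of $Z$. The likelihood ratio of $(Y,\omega)$ is

$$
\frac{d\mathbb P_1}{d\mathbb P_0}=\frac{s^{k+1}}{\sqrt{1+r^2}}\exp\Big\{\tfrac12(1-s^{-2})\big[(k-1)Z^2-X\big]\Big\}.
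$$

Since $1+r^2\ge s^2$, this is at most $s^k$ on the event $\{kZ^2\le X\}$. That event has $\mathbb P_1$-probability $\mathbb P[|t_k|\le1]\ge\mathbb P[|t_1|\le1]=1/2$. Therefore

$$
\mathbb P_1[0\notin\mathcal C]\le\tfrac12+s^k\alpha=\tfrac34.
$$

Also $\mathbb P_1[\beta\notin\mathcal C]\le0.05$ and $\mathbb P_1[|\theta|<r/8]\le0.1$. So with $\mathbb P_1$-probability at least $0.1$, the set $\mathcal C$ contains both $0$ and $\beta$, and $|\beta|\ge\sigma r/(8\Delta)$. The expected diameter under $\mathbb P_1$ is thus at least $\sigma r/(80\Delta)$, and the supremum over $(\beta,\gamma)$ is at least this average. Finally, $\mathbb P[|t_k|>r]\le(1+r^2/k)^{-k/2}=4\alpha$, so $r\ge c_{k,4\alpha}$.

*The case $\nu=1$.* Draw $\theta$ from $\mathcal N(0,s^2-1)$ under $\mathbb P_1$. Then $y$ has the same law under $\mathbb P_0$ and $\mathbb P_1$, so $\mathcal C$ contains both $0$ and $\beta$ with probability at least $0.9$. Let $s\to\infty$. ∎

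### B.3 Proof of Corollary 1

The length of $I_{\nu-1,\alpha}$ does not depend on $(\beta,\gamma)$, and by Lemma 4 its expectation is $O(c_{\nu-1,\alpha})$. Theorem 2 gives a lower bound of the same order, which proves (i). In (ii), the interval has expected length $O(\alpha^{-1/k})$ uniformly in $(\beta,\gamma)$, so (i) forces $k\le\nu-1$. ∎

### B.4 Proof of Theorem 3

Here $C$ denotes universal constants. Let $\tilde\varepsilon_i$ be independent mean-zero normal vectors with the covariances of the $\varepsilon_i$, and put $\tilde u=\sum_i\tilde\varepsilon_i$. Construct $A_1$ and $A_2$ as in B.1. They depend only on the design and the $\Omega_g$, so (5) holds for $u$ and (6) holds for $\tilde u$. Put $t=c_{k,\alpha}>1$.

*Smoothing.* Fix a smooth function $\phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $b>0$, put $A_{j,b}=(b^2+A_j^2)^{1/2}$ and

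$$
\psi(v)=\phi\big(\{A_{1,b}(v)/t-A_{2,b}(v)\}/b\big).
$$

Since $A_j\le A_{j,b}\le A_j+b$,

$$
\mathbf 1\{A_1>tA_2\}\le\psi\le\mathbf 1\{A_1/t>A_2-3b\}.
$$

Each $A_j$ is the Euclidean norm of a linear map. Hence, for $1\le r\le3$, the $r$th derivative of $A_{j,b}$ in direction $v$ is everywhere bounded by $Cb^{1-r}A_j(v)^r$. The third derivative of $\psi$ in direction $v$ is therefore bounded by $Cb^{-3}\{A_1(v)^3+A_2(v)^3\}$.

*Replacement.* Jensen's inequality over the weights $p$ and $w$ gives $\sum_i\mathbb EA_j(\varepsilon_i)^3\le\eta$ for $j=1,2$. For the normal vectors,

$$
\mathbb EA_j(\tilde\varepsilon_i)^3\le3^{3/4}\{\mathbb EA_j(\varepsilon_i)^2\}^{3/2}\le3^{3/4}\,\mathbb EA_j(\varepsilon_i)^3 .
$$

Following Lindeberg, replace the $\varepsilon_i$ by the $\tilde\varepsilon_i$ one at a time and expand $\psi$ to second order. This gives $|\mathbb E\psi(u)-\mathbb E\psi(\tilde u)|\le C\eta/b^3$.

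*Removing the smoothing.* For $0<\delta\le0.01$,

$$
\mathbb E\psi(\tilde u)\le\mathbb P[A_1(\tilde u)>(1-\delta)tA_2(\tilde u)]+\mathbb P[A_2(\tilde u)\le3b/\delta].
$$

By (6) and (7), the first term is at most $\mathbb P[|t_k|>(1-\delta)t]$. This is at most $\alpha+C\delta$, because $\sup_{z>0}\mathbb P[(1-\delta)z<|Z|\le z]\le C\delta$.

For the second term, $A_2(\tilde u)^2$ is a nonnegative normal quadratic form with mean at least $\operatorname{tr}F=1$. Hence

$$
\mathbb P[A_2(\tilde u)\le z]\le e^{1/2}\,\mathbb Ee^{-A_2(\tilde u)^2/(2z^2)}\le e^{1/2}(1+z^{-2})^{-1/2}\le2z .
$$

Altogether, $\mathbb P[\beta\notin I_{k,\alpha}]\le\alpha+C(\delta+b/\delta+\eta/b^3)$. Take $\delta=\eta^{1/7}$ and $b=\delta^2$. If $\eta^{1/7}>0.01$, the theorem is trivial for $C\ge100$. ∎

### B.5 Proof of Theorem 4

For $|D|\le k$, the variable $J_D$ is chi-square given $W$, with between $n-K-kT$ and $n-K$ degrees of freedom. In both settings, therefore, $k<\nu$ almost surely for large $n$.

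*Part (i).* There are finitely many sets $D$, and $1/J_D=O_p(1/n)$ for each. By (3), $h=O_p(1/n)$. Since $\ell\le V\le Gh$, Lemma 4 gives the first claim.

For the second claim, put $j=\lfloor\rho G\rfloor$. By (2), eventually $\nu-1=G-1-j$, which lies in $[1,G(1-\rho))$. If $j=0$, then $\Delta\le\|x\|=O_p(\sqrt n)$. Otherwise, let $(x_R,W_R)$ be the rows in the first $j$ clusters, and put $\pi=W_R'(W_RW_R')^{-1}x_R$. Then $x-W\pi$ is supported on the other $\nu$ clusters.

We have $jT/K\to j/(\rho G)<1$. By the standard bounds on the extreme singular values of normal matrices (Davidson and Szarek, 2001), $\|(W_RW_R')^{-1}\|_{\mathrm{op}}=O_p(1/n)$ and $\|W\|_{\mathrm{op}}=O_p(\sqrt n)$. Thus $\|\pi\|=O_p(1)$ and $\Delta=O_p(\sqrt n)$.

*Part (ii).* Let $E_g$ consist of the columns of $I_n$ in cluster $g$. The matrix $\Pi_{D,g}=M_D-M_{D+g}$ is the projection onto the range of $M_DE_g$. It has rank at most $T$, and

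$$
\Pi_{D,g}=M_DE_g(E_g'M_DE_g)^+E_g'M_D\preceq\lambda^{-1}M_DE_gE_g'M_D .
$$

So $\sum_{g\notin D}\Pi_{D,g}$ has trace at most $n$ and operator norm at most $1/\lambda$. Direct calculation gives

$$
d_{D,g}=\frac{R_D\Pi_{D,g}x}{J_{D+g}},\qquad\|d_{D,g}\|^2=\frac{x'\Pi_{D,g}x}{J_DJ_{D+g}}, \tag{8}
$$

where $R_D=I-M_Dxx'M_D/J_D$ is an orthogonal projection. Any orthogonal projection $\Pi$ satisfies $\Pi xx'\Pi\preceq(x'\Pi x)\Pi$. Hence

$$
\ell\le\lambda^{-1}\max_{D,g}\,x'\Pi_{D,g}x/J_{D+g}^2. \tag{9}
$$

We use Lemma 1 of Laurent and Massart (2000). For $A\succeq0$ and standard normal $\xi$, it gives, with probability at least $1-2e^{-z}$,

$$
|\xi'A\xi-\operatorname{tr}A|\le2\sqrt{z\operatorname{tr}A^2}+2z\|A\|_{\mathrm{op}}.
$$

Apply this with $z=3k\log G=o(n)$ to the matrices $M_D$, $\Pi_{D,g}$ and $\sum_g\Pi_{D,g}$, of which there are at most $3(G+1)^k$. With probability tending to one, uniformly in $D$ and $g$,

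$$
J_D=n(1-\rho)(1+o(1)),\qquad x'\Pi_{D,g}x\le2T+3z,\qquad\sum_{g\notin D}x'\Pi_{D,g}x\le n(1+o(1)).
$$

By (8) and (9), $V\le(1+o(1))/\{(1-\rho)J_\emptyset\}$ and $h+\ell=O((T+z)/n^2)$. Therefore

$$
n(kh+\ell)\,k\log G=O(kz/G+kz^2/n)=o(1).
$$

Lemma 4 and the limit $c_{k,\alpha}\to\Phi^{-1}(1-\alpha/2)$ give the claim.

*Part (iii).* Take $\varepsilon_i=\Lambda_i\epsilon_i$, where $\Lambda_i$ is the $i$th column of $\Lambda$. Since $\sigma_D^2\ge\underline\sigma^2/J_D$, uniformly in $D\in\mathcal D$,

$$
\sum_i\|\Lambda_i\|_D^2\le1+\bar\sigma^2VJ_D/\underline\sigma^2=O_p(1).
$$

Each entry of $M_Dx$ is centered normal with variance at most one. So $a_*=\max_{|D|\le k}\|a_D\|_\infty$ satisfies $a_*^2=O_p((\log n+k\log G)/n^2)$. For every coordinate vector $e_j$,

$$
\|e_j\|_D^2\le\underline\sigma^{-2}J_D\big(a_*^2+\min\{\ell,\,4Ga_*^2\}\big).
$$

The right side is uniformly $o_p(1)$ in both settings. Since $\Lambda$ has bounded absolute column sums, $\max_{i,D}\|\Lambda_i\|_D=o_p(1)$. Combining the two bounds gives $\eta=o_p(1)$. ∎

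### B.6 Proof of Proposition 1

Restrict the $G$ vectors $a_\emptyset,a_{\{2\}},\dots,a_{\{G\}}$ to cluster 1. We claim that these restrictions are linearly independent for almost every design. Their Gram determinant is a rational function of $(x,W)$ wherever every delete-one design has full column rank. It suffices to find one such design at which it is nonzero.

Reparametrize so that $\beta=\mu_1+\dots+\mu_G$. For each $j\ge2$, let one observation in cluster 1 and one in cluster $j$ have mean $\mu_j$. Let four further observations have mean $\mu_1$: one in cluster 1, two in cluster 2 and one in cluster 3. Let the other $n-2G-2$ observations load only on the remaining $K+1-G$ coefficients, in general position. The bounds on $K$ ensure that every delete-one design has full rank.

On the $G$ chosen observations of cluster 1,

$$
a_\emptyset=(\tfrac14,\tfrac12,\dots,\tfrac12),\qquad a_{\{g\}}-a_\emptyset=\tfrac12e_g+b_ge_1,
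$$

where $b_2=\frac14$, $b_3=\frac1{12}$ and $b_g=0$ for $g>3$. The $G-1$ differences are linearly independent. If $a_\emptyset$ were in their span, it would equal their sum, whose first entry is $\frac13$. This proves the claim. By symmetry, the claim also holds with clusters 1 and 2 exchanged.

For almost every design we can therefore choose $z_1$, supported on cluster 1, with $a_{\{2\}}'z_1=2$ and $a_\emptyset'z_1=a_{\{g\}}'z_1=1$ for $g\ge3$. Choose $z_2$ symmetrically and let $u=z_1Z_1+z_2Z_2$. Then $\hat\beta_\emptyset-\beta=Z_1+Z_2$ and $\hat s_\emptyset^2=2(Z_1-Z_2)^2$. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

*Step 1.* Let $B$ be positive definite, and let $\bar b$ be the average of its $k$ smallest eigenvalues. We show that some $D\in\mathcal D$ satisfies

$$
\operatorname{tr}(BQ_D)\ge\bar b\,\|f_D\|^2. \tag{10}
$$

The choice of $D$ adapts the maximal-volume principle of Goreinov and Tyrtyshnikov (2001).

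Consider all families of $k-1$ unit vectors, each supported on one block, with distinct blocks. By compactness, some family $e_1,\dots,e_{k-1}$ maximizes $\det[e_i'B^{-1}e_j]$. Let $D$ be its set of blocks. For $k=1$ the family is empty and the determinant is one.

Fix $g\notin D$ such that the $g$th block of $f_D$ has norm $r_g>0$. Let $e_k$ be that block, normalized and padded with zeros. The matrix $E=(e_1,\dots,e_k)$ has orthonormal columns. Put $\Gamma=E'B^{-1}E$ and $\delta=f_D-f_{D+g}$.

The vector $\delta$ vanishes on the blocks in $D$ and agrees with $f_D$ on block $g$. Hence $E'\delta=(0,\dots,0,r_g)'$. Since $B^{-1/2}E\Gamma^{-1}E'B^{-1/2}$ is an orthogonal projection,

$$
\delta'B\delta\ge\delta'E\Gamma^{-1}E'\delta=r_g^2\,(\Gamma^{-1})_{kk}.
$$

Now $(\Gamma^{-1})_{jj}=\det\Gamma_{-j}/\det\Gamma$, where $\Gamma_{-j}$ omits row and column $j$. Each $\Gamma_{-j}$ comes from a family that competes in the maximization above. So $(\Gamma^{-1})_{kk}$ is the largest diagonal entry of $\Gamma^{-1}$, and it is at least $\operatorname{tr}(\Gamma^{-1})/k$.

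By Cauchy interlacing, the $j$th largest eigenvalue of $\Gamma$ is at most the $j$th largest eigenvalue of $B^{-1}$. Therefore $\operatorname{tr}(\Gamma^{-1})\ge k\bar b$, and $\delta'B\delta\ge\bar b\,r_g^2$. This last inequality is trivial when $r_g=0$. Summing over $g\notin D$ gives (10).

*Step 2.* As $w$ and $F\in\mathcal F_k$ vary, the matrices $\sum_Dw_DQ_D/\|f_D\|^2-F$ form a compact convex set $\mathcal K$. Suppose that $\mathcal K$ contains no positive semidefinite matrix. Strict separation then gives $B\succeq0$ with $\max_{X\in\mathcal K}\operatorname{tr}(BX)<0$. After adding a small multiple of $I$, we may take $B$ positive definite.

Let $w$ be the point mass at the set $D$ from Step 1. Let $kF$ be the projection onto $k$ orthonormal eigenvectors of $B$ with the smallest eigenvalues. Then $\operatorname{tr}(BF)=\bar b$, and (10) gives $\operatorname{tr}(BX)\ge0$ for the corresponding $X\in\mathcal K$. This is a contradiction. ∎

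### C.2 Proof of Lemma 2

Put $q=t^2/k\ge1$. The matrix $P-t^2F$ has at most one positive eigenvalue. If it has none, the probability is zero. Otherwise, write its eigenvalues as $\lambda_0\in(0,1]$ and $-\lambda_j$ for $j\ge1$. Then $0\le\lambda_j\le q$ for $j\geq1$, and $\sum_{j\ge1}\lambda_j=kq-(1-\lambda_0)$.

Put $\mu_j=\lambda_j/\lambda_0$. We claim that $\sum_{j\ge1}\min(\mu_j,q)\ge kq$. Let $r$ be the number of indices $j\ge1$ with $\mu_j\ge q$. The claim is clear if $r\ge k$. If $r<k$, then $(k-r)q\ge1$, so the remaining $\lambda_j$ sum to at least

$$
(k-r)q-(1-\lambda_0)\ge(k-r)q\lambda_0.
$$

This proves the claim.

By concavity, $\log(1+\mu z)\ge q^{-1}\min(\mu,q)\log(1+qz)$ for $\mu,z\ge0$. Hence $\prod_{j\geq1}(1+\mu_jz)\ge(1+qz)^k$, and the lemma follows from (4). ∎

### C.3 Proof of Lemma 3

We reduce a majorization inequality to the location of a mode, a device used by Bock, Diaconis, Huffer and Perlman (1987) and by Székely and Bakirov (2003).

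*Step 1: majorization.* Put $q=t^2/k$ and

$$
\lambda^*=(1,0,\dots,0,-q,\dots,-q)\in\mathbb R^N,
$$

with $k$ negative entries. Let $\mathcal M$ be the set of vectors majorized by $\lambda^*$. By Ky Fan's inequality, the $j$ largest eigenvalues of $P-t^2F$ sum to at most $1-t^2\max\{0,1-(N-j)/k\}$, with equality at $j=N$. These bounds are the partial sums of $\lambda^*$, so the eigenvalue vector of $P-t^2F$ lies in $\mathcal M$.

Put $\Psi(\lambda)=\mathbb P[\sum_l\lambda_lZ_l^2>0]$, so that $\Psi(\lambda^*)=\mathbb P[|t_k|>t]$. Up to permutation, every point of $\mathcal M$ is reached from $\lambda^*$ by finitely many transfers from a larger coordinate to a smaller one, along a path in $\mathcal M$. It therefore suffices to show that

$$
\partial_i\Psi(\lambda)\ge\partial_j\Psi(\lambda)\qquad\text{whenever }\lambda\in\mathcal M\text{ and }\lambda_i>\lambda_j. \tag{11}
$$

*Step 2: the derivative.* The entries of $\lambda\in\mathcal M$ are at least $-q$ and sum to $1-kq$. Since $q\ge3/(k-2)$, at least $k-1/q>2$ of them are negative. The characteristic function $\varphi(s)=\prod_l(1-2\mathrm i\lambda_ls)^{-1/2}$ is thus $O(|s|^{-3/2})$, locally uniformly in $\lambda$. We may therefore differentiate the inversion formula $\Psi=\frac12+\frac1\pi\int_0^\infty s^{-1}\operatorname{Im}\varphi(s)\,ds$ to obtain

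$$
\partial_i\Psi=\frac1{2\pi}\int_{\mathbb R}\frac{\varphi(s)}{1-2\mathrm i\lambda_is}\,ds,\qquad
\partial_i\Psi-\partial_j\Psi=-2(\lambda_i-\lambda_j)\,p'(0).
$$

Here $p$ is the density of $H=\sum_l\mu_lZ_l^2$, and $\mu$ consists of $\lambda$ together with two more copies each of $\lambda_i$ and $\lambda_j$. One of these two numbers is nonzero, so the characteristic function of $H$ is $O(|s|^{-5/2})$ and $p$ is continuously differentiable. It remains to show that $p'(0)\le0$.

*Step 3: the mode.* Every self-decomposable distribution is unimodal (Yamazato, 1978). Chi-square laws are self-decomposable, and the class is closed under multiplication by real numbers and under convolution. Hence $p$ is nondecreasing up to some point $m$ and nonincreasing after it. We show that $m\le0$.

Let $p_l$ be the density of $H+\mu_lX$, where $X\sim\chi_2^2$ is independent of $H$. Size-biasing a $\chi_1^2$ variable gives a $\chi_3^2$ variable, so

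$$
z\,p(z)=\sum_l\mu_lp_l(z). \tag{12}
$$

Comparing characteristic functions gives $p_l+2\mu_lp_l'=p$. Differentiating (12) then yields

$$
p(z)+zp'(z)=\tfrac12\sum_l\{p(z)-p_l(z)\}.
$$

At $z=m$ we have $p'(m)=0$. Also $p_l(m)\le p(m)$, because $p_l$ is an average of translates of $p$. So the numbers $\omega_l=\{p(m)-p_l(m)\}/\{2p(m)\}$ are nonnegative and sum to one. By (12),

$$
m=\sum_l\mu_l-2\sum_l\omega_l\mu_l\le1-t^2+2(\lambda_i+\lambda_j)+2q .
$$

Majorization gives $\lambda_i+\lambda_j\le1$. Hence $m\le3-t^2(k-2)/k\le0$, which proves (11). ∎

### C.4 Proof of Lemma 4

The length of $I_{k,\alpha}$ is at most

$$
2\max_{D\in\mathcal D}|\hat\beta_D-\hat\beta_\emptyset|+2c_{k,\alpha}\max_{D\in\mathcal D}\hat s_D,
$$

and $2|\mathcal D|\le G^k$. By (3) and telescoping, $\|a_D-a_\emptyset\|^2\le kh$. The maximal inequality for normal variables therefore bounds the mean of the first maximum by $\bar\sigma\sqrt{kh}\sqrt{2k\log G}$.

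Each $\hat s_D$ has mean at most $\bar\sigma\sqrt V$ and is a $\bar\sigma\sqrt\ell$-Lipschitz function of a standard normal vector. By Gaussian concentration, $\hat s_D-\mathbb E\hat s_D$ is sub-Gaussian with variance proxy $\bar\sigma^2\ell$. Hence $\mathbb E\max_D\hat s_D\le\bar\sigma\sqrt V+\bar\sigma\sqrt\ell\sqrt{2k\log G}$. ∎
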